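# Exact Fisher-Bingham normalizing flows on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher-Bingham (FB) and angular Gaussian (AG) families are the standard spherical counterparts of the multivariate normal distribution. Glüsenkamp wrote the von-Mises-Fisher distribution as a normalizing flow in every dimension and used it to build flows that resemble the other FB members. We replace resemblance by equality. Every positive $C^k$ density on $S^{D-1}$, with $k\ge1$, is generated from the uniform distribution by $D-1$ one-dimensional quantile maps. Each is a $C^k$ diffeomorphism of the whole sphere, poles included, and analytic densities give analytic flows. For an FB density written in an eigenbasis of its quadratic term, the layers come from explicit power series and form $\lceil\log_2D\rceil$ parallel stages. The resulting map to the uniform distribution has Lipschitz constant at most $D^{c}\sqrt{1+\kappa}$, where $\kappa$ is the total concentration and $c$ is an absolute constant. No construction can achieve a smaller power of $\kappa$ over this family. Every non-degenerate AG distribution with $D\ge3$ needs only one quantile layer and one projected linear map.

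## 1 Introduction

Normalizing flows on the sphere are used to estimate posteriors of directions, for example in neutrino astronomy [1]. The widths of these posteriors differ greatly from event to event. One therefore wants flows that contain the classical directional distributions, have no singular points, and remain well conditioned at high concentration.

Glüsenkamp [4] proved two theorems in this direction. His Theorem 3.2 gives a diffeomorphism, the "Fisher zoom", that generates the von-Mises-Fisher (vMF) distribution in any dimension from one-dimensional distribution functions. His Theorem 3.5 shows that a zoom followed by a constrained "linear-project" step shares two properties with the Kent distribution: it has a single mode and a Gaussian limit. The Kent, Bingham and offset AG distributions themselves are listed there as lacking a flow description.

In the following, we extend the first theorem from the vMF distribution to the entire FB family, and in fact to all positive $C^1$ densities (Theorem 3.3). We use the same kind of operation as [4], namely one-dimensional integration and inversion. Conditional quantile maps are classical, but angular coordinates degenerate on the sphere, and the general spherical constructions in [5, 15] are only shown to be diffeomorphisms away from a null set. We prove that a suitable order of the angles and a suitable choice of phase on each circle remove all singularities.

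Our main quantitative result is Theorem 3.4. It shows that the explicit map from an FB distribution to the uniform one has a Lipschitz constant of order at most $\sqrt{1+\kappa}$, with a prefactor polynomial in $D$. This holds for all parameters, including bimodal and small-circle shapes, and the power of $\kappa$ is optimal.

In Section 4 we write out the flow of the true Kent distribution on the 2-sphere. As a side result, we turn the sufficient condition in Theorem 3.5 of [4] into a necessary and sufficient one. All proofs are in the appendices.

## 2 Fisher-Bingham and Angular Gaussian Targets

Let $D\ge2$ and let $\sigma$ be the uniform probability measure on $S^{D-1}$. All densities on the sphere are taken with respect to $\sigma$.

An FB density [12, 6] is proportional to $\exp(b\cdot x+x^TAx)$ with $A$ symmetric. We define its total concentration as
$$\kappa=|b|+2\big(\lambda_{\max}(A)-\lambda_{\min}(A)\big).$$
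For $A=0$ this is the usual vMF concentration. Adding a multiple of the identity to $A$ leaves the density unchanged. After a rotation, every FB density therefore has the form
$$f\propto e^{Q},\qquad Q(x)=\sum_{i=1}^D(a_ix_i^2+b_ix_i),\qquad \min_i a_i=0, \tag{1}$$
with $\kappa=|b|+2\max_ia_i$. The Watson, Bingham, $\mathrm{FB}_4$, Kent, $\mathrm{FB}_6$ and $\mathrm{FB}_8$ distributions are all included.

An AG distribution is the law of $X/|X|$ for $X\sim N(\mu,\Sigma)$ with $\Sigma$ positive definite. For $\mu=0$ it is generated by the linear-project map $\Phi_{\mathrm{LP},B}(x)=Bx/|Bx|$ with $BB^T=\Sigma$. The Jacobian of this map is $|\det B|\,|Bx|^{-D}$ [18, 4].

## 3 Exact normalizing flows on the sphere

A diffeomorphism $\Phi$ of the sphere *generates* $f$ if it carries $\sigma$ to $f\sigma$. Equivalently, the *normalizing map* $\Psi=\Phi^{-1}$ has Jacobian $f$. We construct $\Psi$. Throughout, $k\in\{1,2,\dots,\infty,\omega\}$, where $C^\omega$ means real-analytic.

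A *block* is a set $I\subseteq\{1,\dots,D\}$ with at least two elements. We write $x_I$ for the corresponding coordinates and $r_I=|x_I|$. The average of $f$ over the rotations $SO(I)$ of these coordinates is denoted by $\langle f\rangle_I$. Each layer will carry a density $f$ to $\langle f\rangle_I$ by moving a single angle.

### 3.1 "Twist" - blocks of two coordinates

For $|I|=2$ we identify $x_I$ with the complex number $re^{i\theta}$.

**Proposition 3.1 (Twist layer).** *Let $f$ be a positive $C^k$ density and $g=f/\langle f\rangle_I$. Put*
$$\psi(x)=\frac1{2\pi}\int_0^{2\pi}(s-\pi)\,g(e^{is}x_I,x_{I^c})\,ds. \tag{2}$$
*The map that replaces $\theta$ by $T=\theta+\psi(x)$ is a $C^k$ diffeomorphism of $S^{D-1}$. It has Jacobian $g$ and carries $f$ to $\langle f\rangle_I$.*

See Appendix A. On each circle, $T$ is $2\pi$ times a conditional distribution function, shifted so that the mean displacement is zero. The shift matters. For $D=3$, $I=\{1,2\}$ and $g=1+\varepsilon x_2$, the usual convention $T(0)=0$ gives $x_I\mapsto x_Ie^{i\varepsilon(|x_I|-x_1)}$, which is not $C^2$ at the poles.

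### 3.2 "Block zoom" - blocks of three or more coordinates

Split $I$ into disjoint sets $L$ and $R$ of sizes $p\ge2$ and $q\ge1$. Write
$$x_L=r\sin\theta\;\xi,\qquad x_R=r\cos\theta\;\eta,$$
with unit vectors $\xi,\eta$. If $q\ge2$, then $\theta\in[0,\pi/2]$. If $q=1$, we set $\eta=1$ and let $\theta\in[0,\pi]$. Under $\sigma$, the angle is independent of $(\xi,\eta,x_{I^c})$ and has the probability density
$$w(\theta)\propto\sin^{p-1}\theta\,\cos^{q-1}\theta .$$

**Proposition 3.2 (Block zoom layer).** *Let $f$ be a positive $C^k$ density invariant under $SO(L)\times SO(R)$, and let $g=f/\langle f\rangle_I$. Keeping $r,\xi,\eta,x_{I^c}$ fixed, replace $\theta$ by the solution $T$ of*
$$\int_0^Tw(t)\,dt=\int_0^\theta g(t)\,w(t)\,dt. \tag{3}$$
*This map extends to a $C^k$ diffeomorphism of $S^{D-1}$. It has Jacobian $g$ and carries $f$ to $\langle f\rangle_I$.*

See Appendix A. The difficulty lies at the points where $\xi$, $\eta$ or $\theta$ is undefined. We handle them by identifying (3) with the time-one map of a globally $C^k$ vector field. That field is needed only in the proof.

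### 3.3 Combining twists and zooms

Split $\{1,\dots,D\}$ into two nonempty parts $L,R$ with $|L|\ge|R|$, and keep splitting the parts until only singletons remain. The result is a binary tree with $D-1$ blocks. Its *height* $h$ is the largest number of blocks containing one index. Splitting as evenly as possible gives the *halving tree*, with $h=\lceil\log_2D\rceil$.

List the blocks as $I_1,\dots,I_{D-1}$, with children before parents, and set
$$f_0=f,\qquad f_j=\langle f_{j-1}\rangle_{I_j}.$$
Let $\Psi_j$ be the twist or block zoom of $f_{j-1}$ on $I_j$.

**Theorem 3.3 (Exact flow in any dimension).** *Let $f$ be a positive $C^k$ density on $S^{D-1}$. For every tree and every such ordering, the layers are well defined and*
$$\Psi=\Psi_{D-1}\circ\cdots\circ\Psi_1$$
*is a $C^k$ diffeomorphism of the whole sphere whose inverse generates $f$. If $f$ is jointly $C^k$ in $x$ and finitely many parameters, then so are $\Psi$ and $\Psi^{-1}$.*

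See Appendix A. Suppose that $D\ge3$, the first split has $R=\{D\}$, and $f\propto e^{\kappa x_D}$. Then all layers but the last are the identity, and the last is the inverse Fisher zoom. This special case is Theorem 3.2 of [4]. For general FB densities, Theorem 3.3 gives a flow that is jointly analytic in $(x,b,A)$, even without diagonalizing $A$.

### 3.4 The Fisher-Bingham and angular Gaussian flows

In the eigenbasis (1) the layers decouple. Let $Q_J$ be the part of $Q$ with indices in $J$. Define $G_J=e^{Q_J}$ if $J$ is a singleton and $G_J=\langle e^{Q_J}\rangle_J$ if $J$ is a block. Lipschitz constants refer to Euclidean distance.

**Theorem 3.4 (Fisher-Bingham flow with optimal dependence on concentration).** *There are absolute constants $C_0,c$ such that the following holds. Let $f$ be any FB density in the form (1), and let $\Psi$ be the map of Theorem 3.3 for a tree of height $h$.*

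*(a) The map $\Psi$ is an analytic diffeomorphism. The layer on a block $I$ with children $L,R$ has Jacobian*
$$g_I=G_LG_R/G_I ,$$
*and its new angle $T_I$ depends only on $(r_I,\theta_I)$. Both $\Psi$ and $\Psi^{-1}$ consist of $h$ stages of layers acting independently on disjoint blocks.*

*(b) We have $\operatorname{Lip}(\Psi)\le C_0^{\,h}\sqrt{D+\kappa}$. For the halving tree,*
$$\operatorname{Lip}(\Psi)\le D^{c}\sqrt{1+\kappa}.$$

*(c) Every map of the sphere that carries the vMF distribution of concentration $\kappa$ to $\sigma$ has Lipschitz constant at least $\sqrt{1+\kappa/D}$.*

Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C. A single layer can already stretch by a factor of order $\sqrt\kappa$, so (b) does not follow from multiplying bounds for the layers. The proof shows that wherever a zoom strongly enlarges a child block, the conditional distribution inside that block is correspondingly less concentrated.

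The functions $G_J$ require no multidimensional integration. Below, $(\cdot)_m$ is the rising factorial.

**Corollary 3.5 (Series for the layers).** *For a density (1) and a block $J$,*
$$G_J=\sum_{m\ge0}\frac{c_{J,m}\,r_J^{2m}}{(|J|/2)_m},\qquad
\sum_{m\ge0}c_{J,m}z^m=\prod_{i\in J}\frac{\exp\frac{b_i^2z}{4(1-a_iz)}}{\sqrt{1-a_iz}}. \tag{4}$$
*Let $\tilde G_J$ keep only the terms with $m<N$, and put $\tilde G_J=G_J$ for singletons. The layers built from $\tilde g_I=\tilde G_L\tilde G_R/\langle\tilde G_L\tilde G_R\rangle_I$ again form an analytic flow. If $\delta=4^{-N}e^{2\kappa}\le\frac12$, its density $\tilde f$ satisfies*
$$\sup|\log(\tilde f/f)|\le4D\delta .$$

See Appendix B. Expansions of the type (4) are known for FB normalizing constants [9, 10]. The error bound shows that $O(\kappa+\log(D/\varepsilon))$ terms give a uniform log-density error of at most $\varepsilon$, for $0<\varepsilon<1$.

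The AG family is easier, because a linear map reduces it to a rotationally symmetric case.

**Corollary 3.6 (Angular Gaussian flow).** *For $D\ge3$, every AG distribution is generated by $\Phi_{\mathrm{LP},B}\circ\Psi_0^{-1}$, where $B$ is invertible and $\Psi_0$ is one analytic block zoom with $L=\{1,\dots,D-1\}$ and $R=\{D\}$.*

See Appendix B. Table 1 collects the resulting flows.

| Target | Flow in [4] | Exact flow obtained here |
|---|---|---|
| vMF, $D\ge3$ | exact | one zoom and a rotation |
| AG with arbitrary mean, $D\ge3$ | exact for zero mean | one zoom and a linear-project step |
| Any FB on $S^2$ | qualitative analogue | one zoom, one twist and a rotation |
| Any FB on $S^{D-1}$ | qualitative analogue | $\lceil\log_2D\rceil$ stages and a rotation |
| Any positive $C^k$ density | not treated | $D-1$ layers |

*Table 1: Targets and the layers that generate them.*

## 4 The Kent case

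Consider the Kent density $f\propto\exp(\kappa_0x_3+\beta(x_1^2-x_2^2))$ on $S^2$. Write $x_1+ix_2=re^{i\theta}$, and let $\mathcal I_m$ be the modified Bessel functions. By the expansion $e^{z\cos2\theta}=\mathcal I_0(z)+2\sum_{m\ge1}\mathcal I_m(z)\cos2m\theta$, the two layers of $\Psi$ are
$$\theta\mapsto\theta+\sum_{m\ge1}\frac{\mathcal I_m(\beta r^2)}{m\,\mathcal I_0(\beta r^2)}\sin2m\theta,$$
$$x_3\mapsto-1+2\,\frac{\int_{-1}^{x_3}e^{\kappa_0t}\,\mathcal I_0(\beta(1-t^2))\,dt}{\int_{-1}^{1}e^{\kappa_0t}\,\mathcal I_0(\beta(1-t^2))\,dt}.$$
Their composition is analytic on all of $S^2$ and has Lipschitz constant $O\big(\sqrt{1+\kappa_0+|\beta|}\big)$. Since its inverse generates the Kent distribution itself, the classical unimodality and Gaussian limit for $2|\beta|<\kappa_0$ [6] apply directly.

The Kent-like flow of [4] is still attractive on $S^2$, where it uses only elementary functions. Its properties can be sharpened as follows.

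**Proposition 4.1 (Exact parameter range of the Kent-like flow).** *Let $Y$ be vMF with mean direction $e_D$ and concentration $\kappa>0$. Let $S=\operatorname{diag}(s_1,\dots,s_{D-1},1)$ with $s_i>0$, and let $X=SY/|SY|$.*

*(a) The poles $\pm e_D$ are the only critical points of the density of $X$ if and only if every $i<D$ satisfies $s_i^2\le1+\kappa/D$ and*
$$s_i^2\ge1-\frac\kappa D\quad\text{if }\kappa\le \frac D2,\qquad\quad s_i^2>\frac{D^2}{D^2+4\kappa^2}\quad\text{if }\kappa>\frac D2 .$$

*(b) For fixed $D$ and $\kappa\to\infty$, the law of $\big(\sqrt\kappa\,X_i/(s_iX_D)\big)_{i<D}$ converges in total variation to the standard Gaussian, uniformly over all $S$.*

See Appendix D. The sufficient condition in [4] is $D/(D+\kappa)<s_i^2<1+\kappa/D$. Part (a) lowers the smallest admissible scale from order $\kappa^{-1/2}$ to order $\kappa^{-1}$. Part (b) shows that the assumption $\kappa\gg s_i^2$ can be dropped when the tangent plane is reached by central projection.

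## 5 Related Work

Transport by successive conditional quantiles goes back to Rosenblatt [16] and Knothe [7]. Zech and Marzouk [20] study its analyticity on cubes. On the sphere, the closest work is that of Jupp and Kume [5]. Under assumptions on medians, they carry a positive continuous density to the uniform one by a homeomorphism that is a diffeomorphism off a null set. Their equations (13) and (14) already contain the zoom for rotationally symmetric targets. Rezende et al. [15] build recursive flows in cylindrical coordinates and prove that the density update stays finite at the poles. Theorem 3.3 establishes regularity of the map itself at those points, with no loss of derivatives. The angles attached to a tree are Vilenkin's polyspherical coordinates [19].

The existence of some smooth transport between smooth positive densities is Moser's theorem [14], whose deformation argument we use in Appendix A. As noted in [5], that argument leaves a differential equation to be solved. Fathi, Mikulincer and Shenfeld [3] prove that the heat-flow transport on the sphere and its inverse are Lipschitz for every log-Lipschitz density. Their bounds are dimension-free but grow exponentially with the log-Lipschitz constant. We do not claim that such implicitly defined maps are badly conditioned for FB targets. Theorem 3.4 shows that an explicit map attains the optimal power of $\kappa$.

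The estimate for one angle in Appendix C adapts the maximum-principle method of Caffarelli [2]. The representation of a quadratic around its maximizer on the sphere is familiar from trust-region methods [13]. Up to parametrization, the distribution in Proposition 4.1 is the scaled vMF distribution of Scealy and Wood [17], who also discuss its modality and Gaussian limit.

## 6 Summary and Discussion

We extended the Fisher zoom to an exact flow for every positive $C^1$ density on the sphere. For the FB family the flow is analytic, has logarithmic parallel depth, and has a normalizing map whose Lipschitz constant grows at most like $\sqrt{1+\kappa}$.

The Lipschitz bound is proved in the eigenbasis, and we have not optimized its exponent of $D$. It concerns the direction from data to base distribution. No polynomial bound can hold in the sampling direction, since for a vMF target the Jacobian $1/f$ is exponentially large near the antipode. Like the Fisher zoom in general dimension, the layers need one-dimensional quadrature or special functions, and numerical inversion. We have not tested them in trained models.

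## Appendix A: Global regularity

Integrating $f(Ux)$, multiplied by a bounded matrix or scalar weight, over rotations $U$ preserves the class $C^k$. For $k\le\infty$ one differentiates under the integral. For $k=\omega$, compactness gives holomorphic extensions to a common neighborhood. This fact, the inverse function theorem and the regularity of solutions of ordinary differential equations all hold with parameters. The proofs below therefore also give the joint regularity in Theorem 3.3.

**Proof of Proposition 3.1.** The function $\psi$ is $C^k$ on the sphere. Hence so is the map $x\mapsto(e^{i\psi(x)}x_I,x_{I^c})$.

Since $g$ has mean one on each circle, integration by parts in (2) gives $\partial_\theta\psi=g-1$. Thus $\partial_\theta T=g>0$, and the map is a bijection of each circle. It fixes the points with $x_I=0$.

The Jacobian equals $g$ where $x_I\ne0$, and therefore everywhere by continuity. By the inverse function theorem the map is a $C^k$ diffeomorphism. It preserves the function $\langle f\rangle_I$, and $f=g\langle f\rangle_I$, so it carries $f$ to $\langle f\rangle_I$. ∎

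**Proof of Proposition 3.2.** Write $\bar f=\langle f\rangle_I$. Haar-almost every $U\in SO(I)$ has no eigenvalue $-1$. It then has a principal logarithm $X=\log U$, which is skew-symmetric with $\|X\|<\pi$. Define
$$W(x)=\int_{SO(I)}\int_0^1f(e^{sX}x)\,Xx\;ds\,dU .$$
This is a version of the classical homotopy formula for averaging over a compact connected group [8]. The field $W$ is $C^k$, has no components outside $I$, and is orthogonal to $x_I$.

The field $x\mapsto Xx$ is divergence-free on the sphere, so
$$\operatorname{div}\big(f(e^{sX}x)\,Xx\big)=\partial_sf(e^{sX}x).$$
Integration gives $\operatorname{div}W=\bar f-f$.

For $0\le t\le1$ put $f^t=(1-t)f+t\bar f$ and $v_t=-W/f^t$. Then $\partial_tf^t+\operatorname{div}(f^tv_t)=0$. The flow $\chi_t$ of $v_t$ consists of $C^k$ diffeomorphisms, and Liouville's formula gives
$$(f^t\circ\chi_t)\operatorname{Jac}\chi_t=f .$$
The flow preserves $x_{I^c}$ and $r_I$, and hence $\bar f$. So $\chi_1$ has Jacobian $g$ and carries $f$ to $\bar f$.

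It remains to identify $\chi_1$ with (3). As $p\ge2$, the density depends on $x_L$ only through $|x_L|$, so it is invariant under $O(L)$. Conjugation by $O\in O(L)$ preserves Haar measure on $SO(I)$ and commutes with the principal logarithm. Therefore $W(Ox)=OW(x)$.

Taking all $O$ that fix $x_L$ shows that $W_L(x)$ is a multiple of $x_L$, and is zero if $x_L=0$. If $q\ge2$, the same holds for $W_R$. Since $W_I\perp x_I$, the whole field vanishes where $x_L=0$, and for $q\ge2$ also where $x_R=0$. These points are fixed by the flow. At all other points the flow preserves $\xi$ and $\eta$.

Thus $\chi_1$ changes only $\theta$, to some angle $T$, and fixes the endpoints of the angular interval. Its Jacobian in these coordinates is $\partial_\theta T\,w(T)/w(\theta)$. Equating this with $g$ and integrating gives (3). ∎

**Proof of Theorem 3.3.** Suppose that $I_i$ is a child of $I_j$. The density $f_i$ is invariant under $SO(I_i)$. Every block listed strictly between $I_i$ and $I_j$ is disjoint from $I_i$, so averaging over it preserves this invariance. Hence $f_{j-1}$ satisfies the invariance hypothesis of Proposition 3.2 whenever $|I_j|\ge3$.

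Each $f_j$ is positive and $C^k$. By the two propositions, $\Psi_j$ is a $C^k$ diffeomorphism carrying $f_{j-1}$ to $f_j$. The last block is $\{1,\dots,D\}$, so $f_{D-1}=1$. ∎

## Appendix B: Formulas for the layers

**Proof of Theorem 3.4(a).** Analyticity follows from Theorem 3.3. For a block $I$ with children $L,R$ we have $\langle G_LG_R\rangle_I=G_I$. By induction, $f_j$ is a constant independent of $j$ times the product of the $G_J$ over the maximal sets $J$ among the singletons and $I_1,\dots,I_j$. Each step replaces $G_LG_R$ by $G_I$, which gives the formula for $g_I$.

This function depends only on $(r_I,\theta_I)$, and so does $T_I$. Layers on disjoint blocks therefore commute, and we can group the layers by their depth in the tree. ∎

We record one consequence. The layers preceding that of $I$ change neither $r_I$ nor $\theta_I$, and the later layers do not change $\theta_I$. Hence, wherever all block radii are positive,
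$$\theta_I(\Psi(x))=T_I\big(r_I(x),\theta_I(x)\big). \tag{5}$$

**Proof of Corollary 3.5.** Regard $G_J$ as a function on $\mathbb R^J$, and let $n=|J|$. Expand $e^{Q_J}$ and average over the sphere of radius $r$. Every monomial with an odd exponent averages to zero. Since $a_i\ge0$, we obtain an everywhere convergent series $G_J=\sum_m\gamma_mr^{2m}$ with $\gamma_m\ge0$ and $\gamma_0=1$.

For small $z>0$ consider
$$(\pi z)^{-n/2}\int_{\mathbb R^J}e^{Q_J(y)-|y|^2/z}\,dy .$$
In Cartesian coordinates this is the product in (4). In polar coordinates it is $\sum_m\gamma_m(n/2)_mz^m$. This proves (4).

For $r\le1$, the tail $\sum_{m\ge N}\gamma_mr^{2m}$ is at most $4^{-N}$ times the value of $G_J$ at radius $2$. That value is at most $e^{4\max_i a_i+2|b|}=e^{2\kappa}$. As $G_J\ge1$, we get $(1-\delta)G_J\le\tilde G_J\le G_J$, and hence
$$(1-\delta)^2\le\tilde g_I/g_I\le(1-\delta)^{-2}.$$

Each $\tilde g_I$ is a positive analytic density with $\langle\tilde g_I\rangle_I=1$, so Propositions 3.1 and 3.2 apply to it. Earlier layers preserve $(r_I,\theta_I)$, so the composition has Jacobian $\tilde f=\prod_I\tilde g_I$. Likewise $f=\prod_Ig_I$. The bound follows from $|\log(1-\delta)|\le2\delta$. ∎

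**Proof of Corollary 3.6.** Choose $B$ with $BB^T=\Sigma$ and $B^{-1}\mu=me_D$ for some $m\ge0$. Then $X=BV$ with $V\sim N(me_D,\mathrm{Id})$, and $X/|X|=\Phi_{\mathrm{LP},B}(V/|V|)$. The density of $V/|V|$ is proportional to
$$\int_0^\infty t^{D-1}e^{-t^2/2+tmx_D}\,dt .$$
It is positive, analytic and depends only on $x_D$. Proposition 3.2 gives $\Psi_0$. ∎

## Appendix C: The Lipschitz bounds

The letter $C$ denotes absolute constants that may change from line to line.

Fix a block $I$ of size $n$ and a radius $0<r\le1$. For $u\in S^{n-1}$ write
$$Q_I(ru)=u^T\tilde Au+\tilde b\cdot u,\qquad \tilde A=r^2\operatorname{diag}(a_i)_{i\in I},\qquad \tilde b=rb_I .$$
Put
$$K=2\|\tilde A\|+|\tilde b|,\qquad \Lambda=\Lambda_I(r)=n+K .$$
In the four lemmas, $\sigma$ is the uniform probability measure on $S^{n-1}$. The symbols $P$, $E$ and $\|\cdot\|_n$ denote probability, expectation and the $L^n$ norm for the density $g\propto e^{Q_I(ru)}$. For $n\ge3$ we also write $g(\theta)$ for the average of this density over $\xi,\eta$; this average is $g_I$. If $K=0$, the layer is the identity and all estimates are trivial, so assume $K>0$.

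Let $u^*$ maximize $Q_I(ru)$ on $S^{n-1}$, and let $\Delta(u)=Q_I(ru^*)-Q_I(ru)$.

**Lemma C.1 (The gap to the maximum).** *There is a diagonal matrix $H$ with entries in $[0,K/2]$ such that, on the sphere,*
$$\tilde b=2Hu^*,\qquad\Delta=(u-u^*)^TH(u-u^*),\qquad|2Hu-\tilde b|^2\le2K\Delta. \tag{6}$$
*Moreover, $\|\Delta\|_n\le7n$.*

*Proof.* The Lagrange condition reads $\tilde b=2Hu^*$ with $H=\lambda\,\mathrm{Id}-\tilde A$. Completing the square gives the formula for $\Delta$.

Every vector not orthogonal to $u^*$ is parallel to a chord $u-u^*$. Since $\Delta\ge0$, continuity gives $H\succeq0$. Also $\lambda=u^{*T}\tilde Au^*+\tilde b\cdot u^*/2\le K/2$ and $\tilde A\succeq0$, so the entries of $H$ are at most $K/2$. The inequality in (6) follows from $H^2\preceq(K/2)H$.

For the moment bound, change signs of coordinates so that all $u_i^*\ge0$. Put $Z(t)=\int e^{-t\Delta}d\sigma$, and let $Z_+(t)$ be the same integral over the open positive orthant. Replacing each $u_i$ by $|u_i|$ does not increase $\Delta$, so $Z(\frac12)\le2^nZ_+(\frac12)$.

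Partition the orthant according to the set $B=\{i:u_i<u_i^*\}$. Unless $u=u^*$, both $B$ and its complement are nonempty. For $i\notin B$ put $e_i=u_i^2-u_i^{*2}\ge0$. The constraint $|u|=1$ becomes
$$\sum_{i\notin B}e_i=d(u_B),\qquad d(u_B):=\sum_{i\in B}(u_i^{*2}-u_i^2).$$
Use $u_B$ and all but one of the $e_i$ as coordinates on this piece. In these coordinates $\sigma$ has density proportional to $\prod_{i\notin B}u_i^{-1}$.

Define a map $u\mapsto\hat u$ by
$$\hat u_i=u_i^*-\tfrac14(u_i^*-u_i)\quad(i\in B),\qquad\hat e_i=\tau e_i\quad(i\notin B),\qquad\tau=\frac{d(\hat u_B)}{d(u_B)} .$$
For $i\in B$,
$$\frac{u_i^{*2}-\hat u_i^2}{u_i^{*2}-u_i^2}=\frac14\,\frac{u_i^*+\hat u_i}{u_i^*+u_i}\in\left[\tfrac14,\tfrac12\right],$$
so $\tau\in[\frac14,\frac12]$. The map sends the piece injectively into itself. Since $\tau$ depends only on $u_B$, its derivative is block triangular, with determinant $4^{-|B|}\tau^{n-|B|-1}\ge4^{-n}$. The weight $\prod_{i\notin B}u_i^{-1}$ does not decrease under the map.

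We also have $\Delta(\hat u)\le\Delta(u)/2$. Indeed, the terms with $i\in B$ are divided by $16$. The other terms are multiplied by at most $\tau$, because $e\mapsto\big(\sqrt{u_i^{*2}+e}-u_i^*\big)^2$ is convex and vanishes at zero.

Changing variables and summing over the pieces gives $Z_+(1)\ge4^{-n}Z_+(\frac12)$. Therefore
$$Ee^{\Delta/2}=Z(\tfrac12)/Z(1)\le8^n .$$
It follows that $P(\Delta>2n\log8+2t)\le e^{-t}$ for $t\ge0$. Hence $\|\Delta\|_n\le2n\log8+2(n!)^{1/n}\le7n$. ∎

**Lemma C.2 (Angular derivative).** *The number $M=\max_\theta\partial_\theta T$ satisfies $M^2\le C\Lambda/n$.*

*Proof.* For $n=2$ we have $\partial_\theta T=g\le1/Z(1)$. By (6), $\Delta\le\frac12$ on the arc of radius $(1+K)^{-1/2}$ around $u^*$. Thus $M\le C\sqrt{1+K}$.

Let $n\ge3$, and use primes for derivatives in $\theta$. Along every unit-speed great circle, the second derivative of $Q_I(ru)$ is at least $-K$. Mixtures of log-convex functions are log-convex, so averaging over $\xi,\eta$ gives $(\log g)''\ge-K$. By (3),
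$$\log T'+\log w(T)-\log w(\theta)=\log g. \tag{7}$$
Since $T$ fixes both endpoints, $M\ge1$.

Suppose first that $T'$ attains its maximum at an interior point. There $T''=0$ and $(\log T')''\le0$. Differentiating (7) twice gives
$$(p-1)\big[M^2\csc^2T-\csc^2\theta\big]+(q-1)\big[M^2\sec^2T-\sec^2\theta\big]\le K,$$
where the second term is absent if $q=1$.

Each bracket has the form $M^2\csc^2\hat\varphi-\csc^2\varphi$. Here $\varphi\le\pi/2$ is the distance from $\theta$ to an endpoint, and $\hat\varphi<\pi$ is the distance from $T$ to the same endpoint. In particular $\hat\varphi\le M\varphi$. We have $\csc^2t\ge t^{-2}+\frac13$ on $(0,\pi)$ and $\csc^2t\le t^{-2}+1$ on $(0,\pi/2]$. Each bracket is therefore at least $M^2/3-1$, and
$$M^2\le3+\frac{3K}{n-2}. \tag{8}$$

Suppose now that the maximum is attained at $\theta=0$. The function $g$ is even and analytic. The two sides of (3) therefore have the forms $T^pV_0(T^2)$ and $\theta^pV(\theta^2)$, with $V_0,V$ analytic and positive at zero. Taking $p$-th roots shows that $T$ is odd and analytic near zero. Write $T=M\theta+\gamma\theta^3+O(\theta^5)$, where $\gamma\le0$ by maximality. The coefficients of $\theta^2$ in (7) give
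$$\frac{(p+2)\gamma}{M}-(M^2-1)\Big(\frac{p-1}6+\frac{q-1}2\Big)=\frac{(\log g)''(0)}2\ge-\frac K2 .$$
This again implies (8). The other endpoint is treated by exchanging $L$ and $R$ if $q\ge2$, and by reflection if $q=1$.

Finally, (8) gives $M^2\le9\Lambda/n$ for $n\ge3$. ∎

**Lemma C.3 (Radial derivative).** *We have $|r\partial_rT|\le C\sqrt\Lambda$.*

*Proof.* Let $Y(u)=r\partial_rQ_I(ru)=2Q_I(ru)-\tilde b\cdot u$. By (6),
$$Y(u)-Y(u^*)=-2\Delta-u^*\cdot(2Hu-\tilde b),$$
whose absolute value is at most $2\Delta+\sqrt{2K\Delta}$. Lemma C.1 gives
$$\|Y-EY\|_n\le C\sqrt{n\Lambda}. \tag{9}$$

For $n=2$, insert $r\partial_rg=g\,(Y-EY)$ into (2). This gives $|r\partial_rT|\le\pi E|Y-EY|\le C\sqrt\Lambda$.

For $n\ge3$, let $\Omega_t$ be the set of points with angle at most $t$. Equation (3) says that $\sigma(\Omega_T)=P(\Omega_\theta)$. Call this number $F$, and put $m=\min(F,1-F)$. Differentiate in $r$ and apply Hölder's inequality on $\Omega_\theta$ or its complement. By (9),
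$$w(T)\,|r\partial_rT|=\big|E[\mathbf 1_{\Omega_\theta}(Y-EY)]\big|\le Cm^{1-1/n}\sqrt{n\Lambda}. \tag{10}$$

The angle is the geodesic distance to $\Omega_0$, so $w(T)$ is the boundary measure of $\Omega_T$. Lévy's isoperimetric inequality states that caps minimize boundary measure among subsets of the sphere of given measure [11, Section 2.1]. Let $\varphi\le\pi/2$ be the radius of a cap of measure $m$. Then
$$w(T)\ge\omega_n\sin^{n-2}\varphi,\qquad\omega_n=\Big(\int_0^\pi\sin^{n-2}t\,dt\Big)^{-1}\ge\frac{\sqrt n}C .$$
Also
$$m=\omega_n\sin^{n-1}\varphi\int_0^1\frac{v^{n-2}\,dv}{\sqrt{1-v^2\sin^2\varphi}}\le\tfrac12\sin^{n-1}\varphi .$$
Thus $w(T)\ge\omega_nm^{(n-2)/(n-1)}\ge\omega_nm^{1-1/n}$. Together with (10), this proves the bound at interior angles. At the endpoints $\partial_rT=0$. ∎

**Lemma C.4 (Passing to a child block).** *Let the block $J$ be a child of $I$. Let $\rho=|u_J|>0$, and let $\hat\rho$ be its value after the zoom on $I$. Then*
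$$(\hat\rho/\rho)^2\,\Lambda_J(r\rho)\le C\Lambda_I(r).$$

*Proof.* The number $\varphi=\arcsin\rho$ is the distance from $\theta$ to an endpoint at which $u_J$ vanishes. Let $\hat\varphi$ be the distance from $T$ to that endpoint. Then
$$\hat\rho=\sin\hat\varphi\le\hat\varphi\le M\varphi\le2M\rho .$$
Put $\beta=|\tilde b_J|$. Since $\Lambda_J(r\rho)\le n+K\rho^2+\beta\rho$ and $\hat\rho\le1$,
$$(\hat\rho/\rho)^2\Lambda_J(r\rho)\le4M^2n+K+\hat\rho^2\beta/\rho .$$
The first two terms are at most $C\Lambda$ by Lemma C.2. If $\rho\ge\beta/(2K)$, the last term is at most $2K$.

Suppose that $\rho<\beta/(2K)$. Let $\Omega$ be the set of points $v\in S^{n-1}$ whose angle is within $\varphi$ of the chosen endpoint. On $\Omega$ we have $|v_J|\le\rho$, and so
$$|2Hv-\tilde b|\ge\beta-K\rho\ge\beta/2 .$$
By (6), $\Delta\ge\beta^2/(8K)$ on $\Omega$. Markov's inequality with exponent $n/2$ and Lemma C.1 give
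$$P(\Omega)\le(56Kn/\beta^2)^{n/2}.$$

By (3), $P(\Omega)$ is the uniform measure of the set of points whose angle is within $\hat\varphi$ of the endpoint. That set contains a cap of radius $\hat\varphi$. The inequality $\sin(\lambda t)\ge\lambda\sin t$, valid for $0\le\lambda\le1$ and $0\le t\le\pi$, shows that the cap has measure at least $(\hat\varphi/\pi)^{n-1}\ge(\hat\rho/\pi)^n$.

Consequently $\hat\rho\beta\le\pi\sqrt{56Kn}$. By Lemma C.2,
$$\hat\rho^2\beta/\rho\le2M\pi\sqrt{56Kn}\le C\sqrt{\Lambda K}\le C\Lambda .\qquad∎$$

**Proof of Theorem 3.4(b).** Work on the dense open set where all block radii are positive. Induction over the tree gives the round metric there as
$$|dx|^2=\sum_Ir_I^2\,d\theta_I^2 .$$
Each block also satisfies $dr_I^2+r_I^2d\theta_I^2\le|dx_I|^2$.

Write $\hat r_I=r_I(\Psi(x))$. At the root, $r_I=\hat r_I=1$ and $\Lambda_I=D+\kappa$. For a child block $J$ of $I$, equation (5) gives $r_J=r_I\rho$ and $\hat r_J=\hat r_I\hat\rho$. Applying Lemma C.4 along the path from the root, with $C\ge1$, yields
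$$(\hat r_I/r_I)^2\,\Lambda_I(r_I)\le C^{h-1}(D+\kappa)$$
for every block $I$.

Lemmas C.2 and C.3 and the Cauchy-Schwarz inequality give
$$(dT_I)^2\le C\,\Lambda_I(r_I)\,|dx_I|^2/r_I^2 .$$
Each coordinate belongs to at most $h$ blocks. Using (5) again,
$$|d\Psi|^2=\sum_I\hat r_I^{\,2}(dT_I)^2\le C^h(D+\kappa)\sum_I|dx_I|^2\le hC^h(D+\kappa)\,|dx|^2 .$$
Since $\Psi$ is $C^1$, this holds on the whole sphere.

A Lipschitz bound $\ell\ge1$ for geodesic distance implies the same bound for Euclidean distance, because $\sin\min(\ell t,\pi/2)\le\ell\sin t$ for $0\le t\le\pi/2$. This proves the first claim. The second follows from $h=\lceil\log_2D\rceil\le2\log_2D$ and $D+\kappa\le D(1+\kappa)$. ∎

**Proof of Theorem 3.4(c).** Let $X$ be vMF with mean direction $e_D$. For $\kappa>0$ we have $EX_D=\mathcal I_{D/2}(\kappa)/\mathcal I_{D/2-1}(\kappa)$. The relations $\mathcal I_{\nu-1}=(2\nu/\kappa)\mathcal I_\nu+\mathcal I_{\nu+1}$ and $\mathcal I_{\nu+1}\le\mathcal I_\nu$, with $\nu=D/2$, give $EX_D\ge\kappa/(D+\kappa)$. This also holds for $\kappa=0$.

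If $\Gamma$ is $\ell$-Lipschitz and $\Gamma(X)$ is uniform, then
$$2=E|\Gamma(X)-\Gamma(e_D)|^2\le\ell^2E|X-e_D|^2\le\frac{2D\,\ell^2}{D+\kappa}.\qquad∎$$

## Appendix D: The Kent-like flow

**Proof of Proposition 4.1.** (a) At $x=Sy/|Sy|$, the log-density of $X$ equals $\kappa y_D+\frac D2\log|Sy|^2$ up to a constant. Its critical points correspond to the solutions on the sphere of
$$\Big(\frac{Ds_i^2}{|Sy|^2}-\lambda\Big)y_i=0\quad(i<D),\qquad\kappa+\frac{Dy_D}{|Sy|^2}=\lambda y_D .$$
At a solution other than a pole, all indices $i<D$ with $y_i\ne0$ share one value $s_i=s$. With $t=y_D\in(-1,1)$, we have $|Sy|^2=s^2+(1-s^2)t^2$, and the last equation becomes
$$P_s(t):=\kappa s^2+(1-s^2)(\kappa t^2+Dt)=0 .$$
Conversely, a zero of $P_{s_i}$ in $(-1,1)$ gives a critical point in the plane of $e_i$ and $e_D$. It remains to decide when $P_s$ has no such zero. Note that $P_s(0)>0$.

If $s\ge1$, then $P_s$ is concave and $P_s(-1)>0$. The condition is $P_s(1)\ge0$, that is, $s^2\le1+\kappa/D$.

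If $s<1$, then $P_s$ is strictly convex with vertex at $-D/(2\kappa)$. For $\kappa\le D/2$ it is strictly increasing on $[-1,1]$. The condition is then $P_s(-1)\ge0$, that is, $s^2\ge1-\kappa/D$. For $\kappa>D/2$ the vertex is interior. The condition is then $\kappa s^2-(1-s^2)D^2/(4\kappa)>0$, that is, $s^2>D^2/(D^2+4\kappa^2)$.

(b) The vector in question equals $(\sqrt\kappa\,Y_i/Y_D)_{i<D}$, which does not depend on $S$. The event $Y_D>0$ contributes
$$c_\kappa\,(1+|z|^2/\kappa)^{-D/2}\exp\Big(\kappa\big[(1+|z|^2/\kappa)^{-1/2}-1\big]\Big)$$
to its Lebesgue density. Here $c_\kappa^{-1}$ is $\kappa^{(D-1)/2}$ times the integral of $e^{\kappa(y_D-1)}$ against surface area. Laplace's method gives $c_\kappa\to(2\pi)^{-(D-1)/2}$.

These sub-probability densities converge pointwise to the standard Gaussian density. By Fatou's and Scheffé's lemmas, their masses tend to one and they converge in $L^1$. This proves convergence in total variation. ∎
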